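\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{\bf Kalman Filtering over Gilbert-Elliott Channels: Hardness of Deciding Stability and of Locating the Critical Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the mean-square stability of a Kalman filter with Gilbert-Elliott packet losses can be tested efficiently for a general linear plant with rational coefficients. First, for plants with many outputs and any fixed $\epsilon\in(0,1/2)$, we prove that it is NP-hard, under randomized reductions, to tell whether the filter is stable for all failure and recovery rates in $[\epsilon,1-\epsilon]^2$ or for none of them. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the critical probability for independent losses cannot be approximated in polynomial time within any constant smaller than $1/2$. Next, we prove that for every fixed channel with rational rates in $(0,1)$, deciding stability is coNP-hard even for a single scalar output. The proof encodes an arbitrary arrangement of rational subspaces in the eigenvalues of the plant. Finally, we consider single-output plants of order $n$ that have no eigenvalue cycles and are known to be mean-square stable. For every fixed $c$, approximating their worst expected error covariance within a factor $2^{n^c}$ is NP-hard. The results also hold for the peak covariance.
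\end{abstract}

\section{Introduction}

\subsection{Background and Related Works}

A Kalman filter that tracks an unstable plant through a lossy channel keeps a bounded expected error only if the channel is good enough. The basic design question is which channels suffice for a given plant. Sinopoli et al.~\cite{Sinopoli} showed that for independent and identically distributed (i.i.d.) losses the answer is given by a critical probability. They bounded it on one side through the spectral radius and on the other through a linear matrix inequality (LMI). The spectral bound was later found to be exact for several classes of plants~\cite{Plarre,Mo}.

Bursts of losses are commonly described by the Gilbert-Elliott model~\cite{Gilbert,Elliott}, a two-state Markov chain with failure rate $p$ and recovery rate $q$. For this model Huang and Dey~\cite{Huang} introduced peak-covariance stability, and You et al.~\cite{You} settled mean-square stability for second-order and certain higher-order plants. Wu, Shi, Anderson and Johansson~\cite{Wu} gave a sufficient LMI condition for general plants and used it to bound a critical curve in the $p$--$q$ plane. They stressed that a stability condition should be easy to check, and pointed to an explicit necessary and sufficient condition for general plants as the outstanding difficulty.

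Exact conditions are now available, up to boundary cases. Park and Sahai~\cite{Park} expressed the i.i.d.\ critical probability through \emph{eigenvalue cycles}, which are groups of eigenvalues whose ratios are roots of unity. Rohr et al.~\cite{Rohr} treated diagonalizable plants over finite-state Markov channels, and Marelli et al.~\cite{Marelli} treated arbitrary plants. Each of these conditions contains an optimization over exponentially many loss patterns. They leave open whether the optimization can be avoided, for instance by a better LMI, and whether its value can at least be approximated.

Many problems in control are known to be NP-hard~\cite{BlondelT}, including the detection of a zero in a linear recurrence~\cite{BlondelP}. Finding the sparsest vector of a subspace is NP-hard~\cite{McCormick,Tillmann}, and Bhattiprolu et al.~\cite{BGLR} proved that it is hard to approximate. These results on sparse vectors are our starting point. They concern unstructured matrices, whereas a single-output plant only gives rise to submatrices of a Fourier matrix. The ranks of such submatrices obey rigid arithmetic laws; for prime order, every square submatrix is invertible (see~\cite{Alexeev}). We know of no earlier hardness result for the stability of the Kalman filter of a given plant under random packet losses.

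\subsection{Contributions and Paper Organization}

We show that the gap between the efficient conditions and the exact ones cannot be closed, under standard complexity assumptions.
\begin{itemize}
\item When the number of outputs is unrestricted, the stability region cannot be located even roughly. It is NP-hard under randomized reductions to distinguish plants that are stable on all of $[\epsilon,1-\epsilon]^2$ from plants that are stable nowhere on it. For the i.i.d.\ critical probability, the worst-case error of the trivial guess $1/2$ is therefore the best possible constant.
\item With one scalar output, deciding stability is coNP-hard under deterministic reductions, for each fixed rational channel. The i.i.d.\ critical probability is hard to approximate within $(\log n)^{-8}$, under randomized reductions of slightly superpolynomial running time. The construction behind these statements is the main technical part of the paper.
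\item Removing the eigenvalue cycles makes the stability test trivial, but does not make the filter easy to evaluate. For single-output plants without cycles that pass the test, the expected error covariance is NP-hard to approximate within $2^{n^c}$.
\end{itemize}

Section~\ref{sec:setup} describes the model and a stability criterion for periodic plants. Section~\ref{sec:vector} treats plants with many outputs and Section~\ref{sec:scalar} plants with one output. Section~\ref{sec:example} gives an example and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textit{Notations}: $\Z_N=\Z/N\Z$, $\omega_N=e^{2\pi\mathbf{i}/N}$, and $\mu_N$ is the group of $N$th roots of unity. For a matrix $X$, $X'$ is its transpose, $X^*$ its conjugate transpose, $X^\dagger$ its pseudoinverse, $\|X\|$ its spectral norm and $|\lambda_X|$ its spectral radius. The number of nonzero entries of a vector is $\|\cdot\|_0$. The density of a subset of a finite set is its relative size. Logarithms are natural unless marked otherwise.

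\section{Kalman Filtering with Markovian Packet Losses}\label{sec:setup}

Consider the plant
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
$$
with $x_k\in\mathbb{R}^n$, $y_k\in\mathbb{R}^m$ and $(C,A)$ detectable. The vectors $x_1,w_k,v_k$ are independent and Gaussian, with zero mean and covariances $P_1,Q,R$. The estimator receives $y_k$ when $\gamma_k=1$ and nothing when $\gamma_k=0$. The Markov chain $\{\gamma_k\}$ is independent of the plant, starts from $\gamma_1=1$, and has rates
$$
p=\mathbb{P}(\gamma_{k+1}=0\mid\gamma_k=1)\in(0,1),\qquad q=\mathbb{P}(\gamma_{k+1}=1\mid\gamma_k=0)\in(0,1).
$$
Put $c_0=\min\{p,q,1-p,1-q\}$. The prediction error covariance obeys~\cite{Sinopoli}
$$
P_{k+1}=\psi_{\gamma_k}(P_k),\qquad \psi_\gamma(X)=AXA'+Q-\gamma AXC'(CXC'+R)^{-1}CXA'.
$$
Both maps are monotone, and $\psi_0\geq\psi_1\geq Q$. The matrix $P_k$ is monotone and homogeneous in $(P_1,Q,R)$, so its boundedness in mean is the same for all positive definite choices of these matrices. We take all three to be identity matrices.

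\begin{definition}
The plant is mean-square stable over the channel $(p,q)$ if $J\triangleq\sup_k\E\|P_k\|$ is finite. It is peak-covariance stable if $J_{\rm peak}\triangleq\sup_j\E\|P_{\beta_j}\|$ is finite, where $\beta_j$ is the $j$th time $k$ with $\gamma_{k-1}=0$ and $\gamma_k=1$.
\end{definition}

On the line $p+q=1$ the losses are i.i.d.\ with probability $p$. There the plant is stable below a critical loss probability $p_c$ and unstable above it~\cite{Sinopoli}.

Relations between the two stability notions were studied in~\cite{Huang,You,Wu}. The following quantitative form, proved in Appendix A, transfers each of our theorems from $J$ to $J_{\rm peak}$. We therefore speak only of $J$.

\begin{lemma}\label{lem:peak}
For every plant, $c_0^2J\leq J_{\rm peak}\leq c_0^{-2}J$.
\end{lemma}

In all computational statements the input is the pair $(C,A)$, with rational entries written in binary. Our instances are built from plants of the following kind.

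\begin{definition}
A plant is periodic, with period $N$ and modulus $\lambda>1$, if it is observable and $A=\lambda U$, where $U$ is real orthogonal and $U^N=I$.
\end{definition}

For $0\neq x\in\C^n$ let $S(x)=\{t\in\Z_N:CU^tx\neq0\}$, a nonempty set. The state $x$ stays invisible as long as the packets at the times in $S(x)$ are lost. To measure the probability of this, let
$$
r_g=\mathbb{P}(\gamma_{k+g}=0\mid\gamma_k=0),\qquad\text{so that}\quad r_1=1-q,\quad r_2=(1-q)^2+pq.
$$
For nonempty $S\subseteq\Z_N$ let $g_1,\dots,g_{|S|}$ be the gaps between cyclically consecutive elements; they sum to $N$. Define
\begin{equation}\label{eq:rho}
\pi(S)=\prod_{i=1}^{|S|}r_{g_i},\qquad \varrho=\lambda^{2N}\max_{x\neq0}\pi(S(x)).
\end{equation}

\begin{proposition}\label{prop:crit}
A periodic plant is mean-square stable if $\varrho<1$ and is not if $\varrho>1$. The same holds for the enlarged plant $([C~\,C_s],\diag(A,A_s))$, for any $C_s$ and any $A_s$ with $\|A_s\|\leq1/2$.
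\end{proposition}

This is a special case of the criteria in~\cite{Rohr,Marelli}, and of~\cite{Park} when $p+q=1$. Appendix B gives a short direct proof, whose explicit bounds are needed later.

\section{Plants with Many Outputs}\label{sec:vector}

All our reductions start from the same problem. Let $\ell$ be a prime and let $H=(H_\tau)_{\tau\in\Z_\ell}$ be a list of integer matrices, each with $\nu$ columns. Define
$$
\alpha(H)=\frac1\ell\,\max_{0\neq c\in\C^\nu}\ \#\{\tau:H_\tau c=0\}.
$$
This is the largest fraction of the kernels that share a nonzero vector.

\begin{lemma}\label{lem:source}
\begin{enumerate}
\item[(i).] Given $H$ and an integer $1\le a\le\ell$, it is NP-hard to decide whether $\alpha(H)\geq a/\ell$.
\item[(ii).] For each fixed $\delta\in(0,1/2)$, it is NP-hard under randomized reductions to distinguish $1-\delta\leq\alpha(H)<1$ from $\alpha(H)\leq\delta$.
\end{enumerate}
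\end{lemma}

Appendix C derives this from the known results on sparse vectors. We can now state the first result.

\begin{theorem}\label{thm:vector}
Fix a rational $\epsilon\in(0,1/2)$. It is NP-hard under randomized reductions to distinguish observable plants that are
\begin{enumerate}
\item[(i).] mean-square stable for no $(p,q)\in[\epsilon,1-\epsilon]^2$, from those that are
\item[(ii).] mean-square stable for every $(p,q)\in[\epsilon,1-\epsilon]^2$.
\end{enumerate}
This holds with $C$ an integer matrix and $A$ equal to $1+\epsilon/8$ times a permutation matrix.
\end{theorem}
{\it Proof.} Let $\lambda=1+\epsilon/8$, choose $\delta\in(0,1/2)$ with $\lambda^2\epsilon^\delta>1$, and take $H$ from Lemma~\ref{lem:source}(ii). We use the cyclic reformulation of periodic systems~\cite{Bittanti}. The state is $x=(x_\tau)_{\tau\in\Z_\ell}$, with blocks of size $\nu$, and
$$
(Ux)_\tau=x_{\tau-1},\qquad A=\lambda U,\qquad C=\diag(H_0,\dots,H_{\ell-1}).
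$$
Then $(CU^tx)_\tau=H_\tau x_{\tau-t}$. If $x_j=c\neq0$, the set $S(x)$ contains $\{t:H_{j+t}c\neq0\}$, and equals it when the other blocks vanish. Hence
$$
\min_{x\neq0}|S(x)|=(1-\alpha(H))\ell>0,
$$
and the plant is periodic with period $\ell$.

Each $r_g$ with $g\geq1$ is a convex combination of $1-q$ and $p$. On the square we therefore have $\epsilon^{|S|}\leq\pi(S)\leq e^{-\epsilon|S|}$. If $\alpha(H)\geq1-\delta$, then $\varrho\geq(\lambda^2\epsilon^\delta)^\ell>1$. If $\alpha(H)\leq\delta$, then $\varrho\leq e^{\epsilon\ell/4-\epsilon\ell/2}<1$. Proposition~\ref{prop:crit} completes the proof. \hfill$\square$

\begin{remark}
The two cases give $p_c\leq\epsilon$ and $p_c\geq1-\epsilon$. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $p_c$ within a constant additive error smaller than $1/2$.
\end{remark}

\begin{remark}
Take any sufficient stability condition that is checked in polynomial time, by an LMI solver or otherwise. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are plants that are stable on the whole square and for which the condition does not even certify the nearly perfect channel $(\epsilon,1-\epsilon)$.
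\end{remark}

\section{Plants with One Output}\label{sec:scalar}

The proof of Theorem~\ref{thm:vector} stores the hard instance in the matrix $C$. This is impossible when $m=1$, because an observable single-output plant is determined up to similarity by its characteristic polynomial. We show that the eigenvalues alone can store the instance.

\subsection{Hardness of Stability and of Performance}

\begin{theorem}\label{thm:scalar}
Consider detectable plants of order $n$ with $m=1$.
\begin{enumerate}
\item[(i).] For every fixed pair of rational rates $p,q\in(0,1)$, deciding mean-square stability is coNP-hard under deterministic polynomial-time many-one reductions.
\item[(ii).] No polynomial-time algorithm finds $p_c$ within an additive error $(\log n)^{-8}$, unless every problem in NP has a bounded-error randomized algorithm with running time $L^{O(\log\log L)}$ on inputs of length $L$.
\end{enumerate}
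Both statements hold even if $A$ is normal and its unstable eigenvalues are simple and have a common modulus.
\end{theorem}

The plants in Theorems~\ref{thm:vector} and~\ref{thm:scalar} have eigenvalue cycles. Call a plant \emph{cycle-free} if it is observable, its eigenvalues are simple and nonzero, and no two of them have a ratio that is a root of unity. By~\cite[Theorem 14 and Proposition 18]{Marelli}, a cycle-free plant is mean-square stable whenever
\begin{equation}\label{eq:simple}
|\lambda_A|^2(1-q)<1.
\end{equation}
Almost every plant is cycle-free, so one might hope that the hardness is confined to exceptional plants. It reappears, however, when one asks how large the error is.

\begin{theorem}\label{thm:perf}
Fix rational $p,q\in(0,1)$ and a positive integer $c$. It is NP-hard to approximate $J$ within a factor $2^{n^c}$ for cycle-free plants of order $n$ with $m=1$ that satisfy~\eqref{eq:simple}.
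\end{theorem}

Theorems~\ref{thm:scalar} and~\ref{thm:perf} are proved in Appendices E and F. The result of~\cite{Marelli} serves only to show that $J$ is finite for all the plants in Theorem~\ref{thm:perf}.

\subsection{Encoding Subspaces in the Spectrum}

Let $Z\subset\Z_N$ satisfy $Z\cap(-Z)=\emptyset$. Let $U_Z$ be block diagonal, with one planar rotation by the angle $2\pi z/N$ for each $z\in Z$, and let $C_Z=[1,0,\dots,1,0]$. For $\lambda>1$ the plant $(C_Z,\lambda U_Z)$ is periodic. As $x$ ranges over the nonzero complex vectors, $t\mapsto C_ZU_Z^tx$ ranges over the sums
\begin{equation}\label{eq:trig}
t\mapsto\sum_{z\in Z\cup(-Z)}f_z\,\omega_N^{zt},\qquad f\neq0.
\end{equation}
Both theorems rest on the following construction. Write $b=\log(r_2/r_1^2)$, which is positive.

\begin{proposition}\label{prop:encode}
Fix rational $p,q\in(0,1)$. Let $H$ and rationals $u\in[0,1]$, $\theta\in(0,1]$ be given, with $|\alpha(H)-u|\geq4\theta$. One can construct $N$, $Z$ and numbers $\lambda_c>1$, $\eta\geq b/N$ with the following property. Whenever $2|\log(\lambda/\lambda_c)|\leq\eta$, we have $1<\lambda^2<1/(1-q)$, and the plant $(C_Z,\lambda U_Z)$ satisfies
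$$
\log\varrho\geq2\eta N\ \text{ if }\alpha(H)>u,\qquad \log\varrho\leq-2\eta N\ \text{ if }\alpha(H)<u.
$$
The running time is polynomial in $N$, the input length and the number of required digits of $\lambda_c$ and $\eta$. Either of the following can be arranged:
\begin{enumerate}
\item[(a).] $N$ is polynomial in the length of $H$ and in $1/\theta$;
\item[(b).] for $\theta=1/16$, we have $1/\eta=O(\log^7L)$ and $L\leq N\leq L^{O(\log\log L)}$, where $L$ is at least the length of $H$ and polynomial in it.
\end{enumerate}
\end{proposition}

The proof is in Appendix D, and its idea is as follows. When $N$ is a product of coprime factors, the sum~\eqref{eq:trig} is a polynomial $F(X,Y_1,\dots,Y_s)$ with prescribed monomials, evaluated on a grid of roots of unity. A Galois argument shows that its zeros, apart from a set of negligible density, lie on coordinate hyperplanes on which $F$ vanishes identically. We make the hyperplanes $Y_j=\text{const}$ much larger than the hyperplanes $X=\text{const}$. A polynomial that nearly maximizes $\pi(S)$ must then vanish on one hyperplane for each $Y_j$. The monomials are chosen so that this forces $F$ to imitate a plant with many outputs, and the number of hyperplanes $X=\text{const}$ then measures $\alpha(H)$. Nearly all the zeros are isolated in time, so the channel enters the leading term only through $r_1$ and $b$.

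\section{Example: A Third-order System}\label{sec:example}

We illustrate~\eqref{eq:rho} on Example II of~\cite{Wu}, in which
$$
A=1.2\,\diag(1,1,-1),\qquad C=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
$$
This plant is periodic with $N=2$, and $x=[1,1,-1]'$ has $S(x)=\{1\}$. Since $r_2>r_1^2$,
$$
\varrho=1.2^4\big((1-q)^2+pq\big).
$$
For $q=0.5$ the threshold is $p=0.4645\ldots$, which agrees after rounding with the LMI bound $0.465$ of~\cite{Wu}. The LMI is thus tight here, in contrast with the worst case described by Theorem~\ref{thm:vector}.

The same plant is stable at $(p,q)=(0.55,0.7)$, where $\varrho<0.99$, and unstable at $(0.55,0.95)$, where $\varrho>1.08$. The monotonicity in $q$ asserted in~\cite[Theorem 4]{Wu} can therefore fail when $p+q>1$. For this reason we understand the critical curve simply as the boundary of the stability region. None of our proofs uses its shape.

\section{Conclusions}\label{sec:concl}

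Unless $\mathrm{P}=\mathrm{NP}$, there is no efficient exact stability test for Kalman filtering over a Gilbert-Elliott channel, even for one fixed channel and one output. With many outputs, no useful worst-case approximation of the stability region exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For cycle-free plants the difficulty moves from the finiteness of the error to its size.

These are worst-case statements about plants of large order, and the plants of Theorem~\ref{thm:perf} lie exponentially close to plants with cycles. We have not shown that the full gap of Theorem~\ref{thm:vector} occurs with a bounded number of outputs. Nor have we shown that the stability problem belongs to coNP; the period of a rational plant can be superpolynomial in its order.

\vspace{8mm}
\noindent{\Large\bf Appendices. Proofs of Statements}

\section*{Appendix A. Auxiliary Lemmas}

For a loss pattern $\chi=(\chi_0,\dots,\chi_{T-1})\in\{0,1\}^T$, let $O(\chi)$ be the matrix with block rows $\chi_tCA^t$, $0\leq t<T$. The first lemma follows the gain comparison used in~\cite{Sinopoli,Wu}.

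\begin{lemma}\label{lem:upper}
Let $K(\chi)$ be real matrices and put $\Phi(\chi)=A^T+K(\chi)O(\chi)$. Suppose that $\E\|\Phi(\chi)\|^2\leq1/2$ when $\chi$ is generated by the channel, for either value of $\chi_0$. Then, with an absolute constant $c_1$,
$$
J\leq\Big[(2+\|A\|)^T\,(2+\|C\|)\,\big(2+\max_\chi\|K(\chi)\|\big)\Big]^{c_1}.
$$
\end{lemma}
{\it Proof.} Let $\chi=(\gamma_k,\dots,\gamma_{k+T-1})$, let $y$ stack the vectors $\chi_ty_{k+t}$, and let $\hat x$ be the Kalman prediction of $x_k$. The predictor $A^T\hat x-K(\chi)(y-O(\chi)\hat x)$ of $x_{k+T}$ has error $\Phi(\chi)(x_k-\hat x)$ plus a linear function of the noises in the window. Put $a=2+\|A\|$. The covariance of the latter term has norm at most
$$
W=\big(Ta^T+T(T\|C\|a^T+1)\max_\chi\|K(\chi)\|\big)^2.
$$
Optimality of the Kalman filter gives $\|P_{k+T}\|\leq\|\Phi(\chi)\|^2\|P_k\|+W$. By the Markov property, $\E\|P_{k+T}\|\leq\frac12\E\|P_k\|+W$. Since $\|P_k\|\leq Ta^{2T}$ for $k\leq T$, we obtain $J\leq Ta^{2T}+2W$. \hfill$\square$

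\begin{lemma}\label{lem:lower}
For every unit vector $x\in\C^n$,
$$
\|P_{T+1}\|\geq\frac{\|A^Tx\|^2}{1+\sum_{t=0}^{T-1}\gamma_{t+1}\|CA^tx\|^2}.
$$
\end{lemma}
{\it Proof.} Replacing $Q$ by $0$ can only decrease $P_{T+1}$. Hence $P_{T+1}\geq A^TG^{-1}(A^T)'$, where $G=I+O'O$ and $O=O(\gamma_1,\dots,\gamma_T)$. The Cauchy-Schwarz inequality gives $G^{-1}\geq xx^*/(x^*Gx)$. \hfill$\square$

\medskip
\noindent{\it Proof of Lemma~\ref{lem:peak}.} For the stationary chain indexed by $\Z$, let
$$
V=\lim_{i\to\infty}\|\psi_{\gamma_{-1}}\circ\dots\circ\psi_{\gamma_{-i}}(I)\|\in[1,\infty].
$$
The sequence is non-decreasing because the maps are monotone with values at least $I$.

Conditioning the stationary chain on $\gamma_1=1$, an event of probability at least $c_0$, gives $J\leq\E V/c_0$. Given $\gamma_1=1$, the law of $(\gamma_2,\gamma_3,\dots)$ is at least $c_0$ times the stationary law, and $P_2\geq I$. Hence $J\geq c_0\E V$.

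The matrix $P_{\beta_j}$ is obtained from $I$ through $j$ independent cycles, each a geometric run of ones followed by a geometric run of zeros. The chain is reversible, so given $\gamma_{-1}=0$ its past consists of independent cycles with this same law. Monotone convergence gives $J_{\rm peak}=\E[V\mid\gamma_{-1}=0]\leq\E V/c_0$. Changing $\gamma_{-1}$ to $0$ can only increase $V$, and $\gamma_{-1}=0$ has probability at least $c_0$ given the earlier values. So $J_{\rm peak}\geq c_0\E V$. The four inequalities give the lemma. \hfill$\square$

\section*{Appendix B. Proof of Proposition~\ref{prop:crit}}

Let $T=MN$ for a positive integer $M$.

Suppose $\varrho>1$, and let the unit vector $x$ attain the maximum in~\eqref{eq:rho}. Let $\mathcal{A}_M$ be the event that $\gamma_{t+1}=0$ for all $1\leq t<T$ whose residue lies in $S(x)$. The first of these losses has probability at least $c_0$, and each gap of $S(x)$ is then crossed at most $M$ times. Therefore
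\begin{equation}\label{eq:event}
\lambda^{2T}\,\mathbb{P}(\mathcal{A}_M)\geq c_0\varrho^M.
\end{equation}
On $\mathcal{A}_M$ the denominator in Lemma~\ref{lem:lower} is at most $1+\|C\|^2$. Thus $J=\infty$. For the enlarged plant, use the vector $(x,0)$.

Suppose $\varrho<1$. Define
\begin{equation}\label{eq:gain}
K(\chi)=-A^TO(\chi)^\dagger\ \text{ if $O(\chi)$ has rank $n$},\qquad K(\chi)=0\ \text{ otherwise}.
\end{equation}
Then $\Phi(\chi)$ is $0$ in the first case and $A^T$ in the second. In the second case there is an $x\neq0$ such that $\chi_t=0$ for all $t$ with residue in $S(x)$. For a given set $S(x)$ this has probability at most $\pi(S(x))^{M-1}$, whatever $\chi_0$ is. There are at most $2^N$ such sets, so
\begin{equation}\label{eq:contr}
\E\|\Phi(\chi)\|^2\leq(2\lambda^2)^N\varrho^{M-1}.
\end{equation}
Choose $M\geq3$ so that this is at most $1/16$, and apply Lemma~\ref{lem:upper}.

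For the enlarged plant, rescaling the added coordinates makes $C_s$ as small as we wish. This replaces $Q$ and $P_1$ by other positive definite matrices, which does not affect stability. Append zero rows to the gains~\eqref{eq:gain}. The new matrix $\Phi$ is block triangular, with diagonal blocks $\Phi(\chi)$ and $A_s^T$ and an off-diagonal block that is linear in $C_s$. Its norm is at most $\|\Phi(\chi)\|+1/4$ for small $C_s$, and Lemma~\ref{lem:upper} applies again.

\section*{Appendix C. Proof of Lemma~\ref{lem:source}}

For an integer matrix $G$ of full column rank, let $d(G)=\min_{c\neq0}\|Gc\|_0$. This number depends only on ranks of submatrices, so it is the same over $\mathbb{R}$ and over $\C$. We use two known facts about a given pair $(G,w)$, with $w$ a positive integer. Deciding whether $d(G)\leq w$ is NP-hard~\cite{McCormick,Tillmann}. For every constant $\Gamma>1$, distinguishing $d(G)\leq w$ from $d(G)\geq\Gamma^2w$ is NP-hard under randomized reductions~\cite[Theorem 1.1 and Section 4]{BGLR}.

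For (i), let the $H_\tau$ be the rows of $G$, followed by enough identity matrices to make their number a prime $\ell$. Then $\ell\alpha(H)$ is the number of rows minus $d(G)$.

For (ii) we group rows, in the manner of the distance amplification of~\cite{ABNNR}. Fix an integer $\Gamma\geq3/\delta$. Take a prime $\ell_1$ of polynomial size that exceeds both $\Gamma w$ and the number of rows, and let $h=\lceil\ell_1/(\Gamma w)\rceil$. For each $(y,z)\in\Z_{\ell_1}^2$, form the submatrix of the rows $i$ with $yi+z\in\{0,\dots,h-1\}$ modulo $\ell_1$. For uniformly random $(y,z)$, the rows are selected pairwise independently, each with a probability in $[1/(\Gamma w),2/(\Gamma w)]$.

If $\|Gc\|_0\leq w$, the submatrix annihilates $c$ with probability at least $1-2/\Gamma$, by the union bound. If $\|Gc\|_0\geq\Gamma^2w$, it does so with probability at most $1/\Gamma$, by Chebyshev's inequality. Let $H$ list the $\ell_1^2$ submatrices cyclically, up to a prime length $\ell\in[\Gamma\ell_1^2,2\Gamma\ell_1^2]$. This changes the two fractions by at most $1/\Gamma$. Every row occurs in some $H_\tau$, so $\alpha(H)<1$.

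\section*{Appendix D. Proof of Proposition~\ref{prop:encode}}

The proof needs three lemmas. The first rewrites $\alpha(H)$ in terms of a sparse system of equations. The second turns that system into a set of monomials. The third counts zeros on a grid of roots of unity.

\subsection*{D.1. A sparse graded system}

A \emph{graded system} has variables $v$, each with a grade $i(v)\in\{0,\dots,\ell-1\}$, and equations $o$ of the form
$$
\sum_vM_{o,v}\,f_v\,\xi^{i(v)}=0,\qquad M_{o,v}\in\Z.
$$
Its \emph{value} is the maximum, over complex vectors $f\neq0$, of the number of $\xi\in\mu_\ell$ that satisfy all the equations.

\begin{lemma}\label{lem:graded}
From $H$ one can construct in polynomial time a graded system of value $\ell\alpha(H)$ in which all $M_{o,v}\in\{0,1\}$, each variable occurs in at most three equations, and each equation has at most three variables of any one grade.
\end{lemma}
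{\it Proof.} Take vectors of variables $c_{i,r}\in\C^\nu$ of grade $i$, for $i,r\in\Z_\ell$, and the equations
$$
\xi^i\sum_rc_{i,r}=0\quad(i\in\Z_\ell),\qquad \sum_i\xi^iH_\tau c_{i,r+i\tau}=0\quad(\tau,r\in\Z_\ell).
$$
The first group says that $c_{i,r}=\sum_{h\neq0}\hat c_{i,h}\omega_\ell^{hr}$ for some vectors $\hat c_{i,h}$. Put $\phi_h(y)=\sum_i\hat c_{i,h}\omega_\ell^{iy}$. The vectors $\phi_h(y)$, for $h\neq0$ and $y\in\Z_\ell$, are free coordinates on the solutions of the first group. For $\xi=\omega_\ell^t$, Fourier inversion in $r$ turns the second group into
$$
H_\tau\,\phi_h(t+h\tau)=0\qquad\text{for all $\tau$ and all $h\neq0$}.
$$
If $\phi_h(y)=c\neq0$, every solution $t$ gives $H_{(y-t)/h}\,c=0$. So there are at most $\ell\alpha(H)$ solutions. Conversely, let $\phi_1(0)=c$ and let all the other $\phi_h(y)$ vanish. Then $t$ is a solution exactly when $H_{-t}c=0$. The value is therefore $\ell\alpha(H)$.

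It remains to make the system sparse. Each equation reads $\sum_i\xi^i\mathcal{L}_i=0$, where $\mathcal{L}_i$ is an integer linear form in the variables of grade $i$. Compute all the nonzero forms by circuits with gates $f\mapsto-f$ and $(f,f')\mapsto-f-f'$, using each value at most twice, outputs included. Copies are made by trees of negations and integer multiples by repeated doubling, so the size is polynomial. Each gate gets a new variable $f''$, of the same grade as its inputs, and the equation $\xi^i(f+f'')=0$ or $\xi^i(f+f'+f'')=0$. In the original equations, replace each $\mathcal{L}_i$ by its output variable. The gate equations do not depend on $\xi$, and they determine the new variables linearly from the old ones. Hence the value is unchanged. \hfill$\square$

\subsection*{D.2. The set of monomials}

Let $L\geq12$ be polynomial in the length of $H$, and at least as large as both that length and the total number of variables and equations in Lemma~\ref{lem:graded}. Choose an integer $\kappa\geq1$ and a prime $d$ such that
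\begin{equation}\label{eq:kd}
s\triangleq12\kappa\leq d,\qquad d^\kappa\geq L.
\end{equation}
We consider Laurent polynomials $F(X,Y_1,\dots,Y_s)$ over $\C$. A nonzero number is a \emph{root of $F$ in a given variable} if substituting it for that variable makes $F$ vanish identically. A \emph{line} always means an axis-parallel line of exponents. Thus a number is a root in a variable exactly when it annihilates the part of $F$ on each line in that direction.

\begin{lemma}\label{lem:monomials}
One can construct, in time polynomial in $L$, $d$ and $2^s$, a set $E\subset\{0,\dots,14\ell-1\}\times\{1,\dots,4d\}^s$ such that the nonzero $F$ with exponents in $E\cup(-E)$ have the following properties.
\begin{enumerate}
\item[(i).] For each $j$ and each prime $N'>4d$, at most one root of $F$ in $Y_j$ lies in $\mu_{N'}$.
\item[(ii).] If $F$ has a root in every $Y_j$, then its roots in $X$ lie in one coset of $\mu_\ell$, and there are at most $\ell\alpha(H)$ of them.
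\item[(iii).] Some $F$ has the root $1$ in every $Y_j$ and has $\ell\alpha(H)$ roots in $X$, all in $\mu_\ell$.
\end{enumerate}
\end{lemma}

The proof expresses linear equations by line sums of an array with forbidden cells. This idea appears, for three-way transportation tables, in De Loera and Onn~\cite{DeLoera}. Here we also need at most two cells on each line in a $Y$-direction.

\medskip
\noindent{\it Proof. Step 1: trees of boxes.} For $y,z\in\Z^s$ that differ in every coordinate, let
$$
\langle y,z\rangle=\prod_{j=1}^s\big(Y_j^{y_j}-Y_j^{z_j}\big).
$$
Its support is the \emph{box} $\prod_j\{y_j,z_j\}$, and it has the root $1$ in every variable. Since $s$ is even, its coefficients at $y$ and $z$ are $1$. Two boxes \emph{touch} at $z$ if their $j$th factors intersect exactly in $\{z_j\}$ for every $j$. Two sets are \emph{separated} if no line meets both. This is the case if their projections are disjoint in each of two coordinates.

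Consider boxes indexed by the vertices of a tree of maximum degree at most three, such that adjacent boxes touch and all other pairs are separated. Let $\Sigma$ be their union with the touching points removed. We claim that every line meets $\Sigma$ in zero or two points, and that these pairs form a connected graph on $\Sigma$.

A line meets at most two boxes, since a tree has no triangle. If it meets only one, it contains two of its points, and neither is a touching point. If it meets two, it passes through their touching point and contains one further point of each. These two points are not touching points, as otherwise the line would meet a third box. This proves the first claim. The graph of the $s$-cube is $s$-connected, so it stays connected when three vertices are removed. Adjacent boxes are joined by any line through their touching point. This proves the second claim.

If a polynomial supported on $\Sigma$ has the root $1$ in every variable, its coefficients on each such pair are opposite. These polynomials therefore form a space of dimension at most one.

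\smallskip
{\it Step 2: one tree for each variable.} Give each variable and each equation its own polynomial of degree less than $\kappa$ over $\Z_d$, and evaluate it at $s$ fixed distinct points. This yields words $a(v),a(o)\in\{0,\dots,d-1\}^s$, any two of which agree in at most $\kappa-1$ coordinates. Write $\mathbf{1}$ for the all-ones vector, and put
$$
y_v=2a(v)+\mathbf{1},\qquad z_o=2a(o)+(2d+1)\mathbf{1}.
$$
Split the coordinates into three blocks of size $4\kappa$, and assign different blocks to the equations $o$ that contain $v$. Let $y_{v,o}$ be $y_v$ plus the indicator vector of the assigned block. Define
$$
T_o=\langle z_o,z_o+\mathbf{1}\rangle,\qquad \Delta_v=\langle y_v,y_v+\mathbf{1}\rangle-\sum_{o\ni v}\langle y_{v,o},z_o\rangle,\qquad \Gamma_v=\Delta_v+\sum_{o\ni v}T_o.
$$
We call the box of $\langle y_v,y_v+\mathbf{1}\rangle$ the hub, that of $\langle y_{v,o},z_o\rangle$ a connector, and that of $T_o$ a terminal. Hubs use coordinate values in $[1,2d]$ and terminals use values in $[2d+1,4d]$.

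The connector of $o$ touches the hub at $y_{v,o}$ and the terminal of $o$ at $z_o$. The hub is separated from all terminals. Let $o\neq o'$ both contain $v$. In at least $8\kappa-(\kappa-1)\geq2$ coordinates, $y_{v,o}$ differs from $y_{v,o'}$ and $a(o)$ differs from $a(o')$. So the connector and terminal of $o$ are separated from those of $o'$. The boxes of $\Delta_v$, and those of $\Gamma_v$, thus form trees as in Step 1.

The blocks have even size, so the hub has coefficient $1$ at each $y_{v,o}$. Hence exactly the touching points cancel in $\Delta_v$ and in $\Gamma_v$. By Step 1, each of these is, up to a scalar, the only polynomial on its support with the root $1$ in every variable.

We record three more facts.
\begin{itemize}
\item The point $y_v$ lies in no box other than the hub of $v$.
\item The $T_o$ have pairwise disjoint supports.
\item If distinct variables $v,v'$ share no equation, their trees are separated. Indeed, consider the pair $(v,v')$ and the at most nine pairs $(o,o')$ with $o\ni v$ and $o'\ni v'$. In at least $12\kappa-10(\kappa-1)\geq2$ coordinates, the two words of every such pair differ.
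\end{itemize}

\smallskip
{\it Step 3: the exponents of $X$.} Each variable shares an equation with at most six others of its grade. Greedy coloring gives colors $\mathrm{col}(v)\in\{0,\dots,6\}$ that differ on all such pairs. Put $e_v=i(v)+2\ell\,\mathrm{col}(v)$. Let $E$ be the set of exponents that occur in the polynomials
$$
X^{e_v}\Gamma_v\quad\text{and}\quad X^{e_v+\ell}\Delta_v.
$$
An exponent of $X$ determines the grade, the color and which of the two types is used. So the trees that share an exponent of $X$ are separated, and each line in a $Y$-direction has at most two points in $E$.

\smallskip
{\it Step 4: verification.} No line meets both $E$ and $-E$. A root of $F$ is therefore a root of its part on $E$ and of its part on $-E$. To prove (i) and (ii) we pass to a nonzero part and invert the variables if necessary. We may thus assume that $F$ is supported on $E$.

Some line in direction $j$ carries a nonzero part of $F$. That part has at most two terms, whose exponents differ by less than $4d$. It has at most one root in $\mu_{N'}$, which proves (i).

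For (ii), assume that $F$ also has a root in $X$. Rescaling the variables preserves the support, so we may assume that $1$ is a root in every variable. By Steps 2 and 3,
\begin{equation}\label{eq:F}
F=\sum_vX^{e_v}\big(f_v\Gamma_v-f_v'X^\ell\Delta_v\big)
\end{equation}
for some scalars $f_v,f'_v$. Let $\xi$ be a root in $X$. The coefficient of $F(\xi,Y)$ at $y_v$ gives $f_v=f'_v\xi^\ell$. Taking $\xi=1$ shows that $f=f'$. Since $f\neq0$, every root satisfies $\xi^\ell=1$. For $f=f'$ and $\xi\in\mu_\ell$ we have
\begin{equation}\label{eq:Fxi}
F(\xi,Y)=\sum_o\Big(\sum_{v\in o}f_v\,\xi^{i(v)}\Big)T_o.
\end{equation}
Hence the roots in $X$ are exactly the solutions of the graded system for the vector $f$. Lemma~\ref{lem:graded} now gives (ii). For (iii), take $f=f'$ in~\eqref{eq:F} to be a vector that attains the value, and use~\eqref{eq:Fxi}. \hfill$\square$

\subsection*{D.3. Zeros on a grid of roots of unity}

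The next lemma adapts the conjugation argument that Beukers and Smyth~\cite{Beukers} use to count cyclotomic points on curves.

\begin{lemma}\label{lem:zeros}
Let $N_0,\dots,N_s$ be pairwise coprime, with $N_1,\dots,N_s$ odd and at least $\Theta$. Let $F\neq0$ be a polynomial of degree at most $D$ in each $Y_j$ and at most $DN_0/\Theta$ in $X$. Call a zero of $F$ in $\mu_{N_0}\times\dots\times\mu_{N_s}$ exceptional if none of its coordinates is a root of $F$ in the corresponding variable. The exceptional zeros have density at most $16s^3D^4/\Theta^2$.
\end{lemma}
{\it Proof.} We first prove a claim. Let $\mathcal{G}$ be a nonzero linear space of polynomials in $X,Y_1,\dots,Y_i$, where $i\leq s$. Suppose that its elements have no nonconstant common factor and that their degrees are at most twice the bounds in the lemma. Then their common zeros have density at most $16isD^3/\Theta^2$ in $\mu_{N_0}\times\dots\times\mu_{N_i}$.

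For $i=0$ there are no common zeros. Let $i\geq1$. The space contains two nonzero coprime elements, because it is not a finite union of proper subspaces. Let $\mathcal{R}$ be their resultant in $Y_i$; if one of them does not involve $Y_i$, let $\mathcal{R}$ be that one. Then $\mathcal{R}\neq0$, and $\mathcal{R}$ vanishes at the projection of every common zero. In each of the $i$ remaining variables, its degree divided by the corresponding $N_j$ is at most $8D^2/\Theta$. By the Schwartz-Zippel bound, its zeros have density at most $8sD^2/\Theta$.

Over a point of the projection there are two possibilities. Either there are at most $2D$ common zeros, or all elements of $\mathcal{G}$ vanish identically in $Y_i$. Points of the first kind contribute a density of at most $(8sD^2/\Theta)(2D/\Theta)$. Points of the second kind are common zeros of the coefficients of the elements of $\mathcal{G}$ with respect to $Y_i$. These coefficients have no nonconstant common factor, so the claim follows by induction.

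An exceptional zero of $F$ is a zero of an irreducible factor $G$ that involves at least two variables. There are at most $sD$ such factors. Fix one, and a variable $Y_j$ that occurs in it. By coprimality, some automorphism of the cyclotomic field squares the elements of $\mu_{N_j}$ and fixes those of all the other $\mu_{N_i}$. Extend it to an automorphism $\sigma$ of $\C$, let $G^\sigma$ be obtained by applying $\sigma$ to the coefficients, and put
$$
\tilde G=G^\sigma(X,Y_1,\dots,Y_j^2,\dots,Y_s).
$$
Every zero of $G$ on the grid is a zero of $\tilde G$.

Suppose that $G$ divides $\tilde G$. Comparing degrees shows that the quotient is a nonconstant polynomial in $Y_j$ alone. If $y$ is one of its zeros, then $Y_j-y^2$ divides $G^\sigma$. This is impossible, since $G^\sigma$ is irreducible and involves two variables. Thus $G$ and $\tilde G$ are coprime. Apply the claim to their span and sum over $G$. \hfill$\square$

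\subsection*{D.4. Completion of the proof}

{\it The channel weights.} For $h\geq1$ let $b_h=\log(r_{h+1}/r_1^{h+1})$, so that $b_1=b$. Let $\Lambda=\lceil2\log(1/r_1)/b\rceil$. Since $r_1^{h+1}\leq r_{h+1}\leq1$, we have $0\leq b_h\leq\Lambda hb$.

Given a nonempty $S\subseteq\Z_N$, split its complement into maximal cyclic runs. Give each point in a run of length $h$ the weight $b_h/(hb)$. All weights lie in $[0,\Lambda]$, and an isolated point has weight $1$. Let $w(S)$ be the total weight divided by $N$. A run of length $h$ corresponds to a gap $h+1$, so
\begin{equation}\label{eq:score}
\frac1N\log\pi(S)=\log r_1+b\,w(S).
\end{equation}

\smallskip
{\it The parameters.} Put $D=8d$ and $\Theta=\lceil12000\Lambda^2s^3D^4/\theta\rceil$. Choose distinct primes $N_1,\dots,N_s\in[\Theta,2\Theta]$ other than $\ell$, and a prime $\ell'\in[56\Lambda\Theta,112\Lambda\Theta]$. They exist by Chebyshev's estimates. Let
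$$
N_0=\ell\ell',\qquad N=N_0N_1\cdots N_s,\qquad Z=\Big\{\sum_{j=0}^se_jN/N_j\ \bmod N\ :\ (e_0,\dots,e_s)\in E\Big\}.
$$
We have $N_0>28\ell$ and $N_j>8d$, so distinct elements of $E\cup(-E)$ give distinct residues. In particular $Z\cap(-Z)=\emptyset$. The sums~\eqref{eq:trig} are exactly the functions
$$
t\mapsto F(\omega_{N_0}^t,\dots,\omega_{N_s}^t),
$$
with $F$ as in Lemma~\ref{lem:monomials}. By the Chinese remainder theorem, the argument runs once through the grid as $t$ runs through $\Z_N$. Let $w(F)$ be the value of $w$ on the support of this function, and let $w^*=\max_Fw(F)$. Put $w_0=\sum_{j=1}^s1/N_j$. We shall prove that
\begin{equation}\label{eq:main}
\Big|w^*-w_0-\frac{\alpha(H)}{\ell'}\Big|\leq\frac{\theta}{\ell'}.
\end{equation}

\smallskip
{\it Irregular times.} Fix $F$. For $0\leq j\leq s$, let $\mathcal{Z}_j$ be the set of $t\in\Z_N$ such that $\omega_{N_j}^t$ is a root of $F$ in the $j$th variable, where $j=0$ stands for $X$. Let $\delta_j$ be its density. By Lemma~\ref{lem:monomials}(i), for $j\geq1$ the set $\mathcal{Z}_j$ is empty or is one residue class modulo $N_j$. After multiplication by a monomial, $F$ is a polynomial of degree at most $D$ in each $Y_j$ and at most $28\ell$ in $X$. Hence
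\begin{equation}\label{eq:delta0}
\Lambda\delta_0\leq\frac{28\Lambda}{\ell'}\leq\frac1{2\Theta}\leq\frac1{N_j}\qquad(j\geq1),
\end{equation}
and Lemma~\ref{lem:zeros} applies.

Call $t$ \emph{irregular} if $\{t-1,t,t+1\}$ contains an exceptional zero or meets two different sets $\mathcal{Z}_j$, and \emph{regular} otherwise. The residues of $t$ modulo different $N_j$ are independent. The irregular times therefore have density at most
$$
\frac{48s^3D^4}{\Theta^2}+\frac92\Big(\frac{s+1}{\Theta}\Big)^2\leq\varepsilon\triangleq\frac{50s^3D^4}{\Theta^2}.
$$
The choice of $\Theta$ and $\ell'$ gives $2\Lambda\varepsilon\leq\theta/\ell'$. A regular zero lies in exactly one $\mathcal{Z}_j$, and any neighboring zero lies in the same set. For $j\geq1$ it is thus isolated.

\smallskip
{\it The upper bound in~\eqref{eq:main}.} Suppose that $\mathcal{Z}_j$ is empty for some $j\geq1$. By~\eqref{eq:delta0},
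$$
w(F)\leq w_0-1/N_j+\Lambda\delta_0+\Lambda\varepsilon\leq w_0+\Lambda\varepsilon.
$$
Otherwise Lemma~\ref{lem:monomials}(ii) gives $\delta_0\leq\alpha(H)/\ell'$. It also shows that $\mathcal{Z}_0$ has no two consecutive elements, because $\omega_{N_0}\notin\mu_\ell$. All regular zeros are then isolated, and $w(F)\leq w_0+\alpha(H)/\ell'+\Lambda\varepsilon$.

\smallskip
{\it The lower bound in~\eqref{eq:main}.} Take $F$ from Lemma~\ref{lem:monomials}(iii). Its regular zeros are again isolated. By inclusion-exclusion, their density is at least
$$
\sum_{j=0}^s\delta_j-\frac12\Big(\sum_{j=0}^s\delta_j\Big)^2-\varepsilon\ \geq\ w_0+\frac{\alpha(H)}{\ell'}-2\varepsilon.
$$
This proves~\eqref{eq:main}.

\smallskip
{\it The modulus.} Define
$$
2\log\lambda_c=\log(1/r_1)-b\,(w_0+u/\ell'),\qquad\eta=b\theta/\ell'.
$$
Since $N\geq\ell'\Theta\geq\ell'/\theta$, we have $\eta\geq b/N$. Let $2|\log(\lambda/\lambda_c)|\leq\eta$. The inequalities $\log(1/r_1)\geq b/2$ and $0<w_0+(u\pm\theta)/\ell'<1/4$ give $1<\lambda^2<1/r_1$. By~\eqref{eq:rho}, \eqref{eq:score} and~\eqref{eq:main},
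$$
\Big|\frac1N\log\varrho-\frac{b\,(\alpha(H)-u)}{\ell'}\Big|\leq2\eta.
$$
Since $b|\alpha(H)-u|/\ell'\geq4\eta$, the stated bounds on $\log\varrho$ follow.

\smallskip
{\it The size.} We have $\ell\leq L$ and $\Theta^s\leq N\leq112\Lambda\ell\,\Theta(2\Theta)^s$. For (a), take $\kappa=1$ and a prime $d\in[L,2L]$ in~\eqref{eq:kd}. Then $s=12$, and $N$ is polynomial in $L$ and $1/\theta$. For (b), take $\kappa=\lceil\log_2L\rceil$ and a prime $d\in[s,2s]$. Then $\Theta$ and $\ell'$ are $O(\log^7L)$, and $L\leq N\leq L^{O(\log\log L)}$. The proof is complete.

\section*{Appendix E. Proof of Theorem~\ref{thm:scalar}}

The matrix $U_Z$ has irrational entries, and rounding them would destroy its period. We first embed it in a rational plant whose other modes are stable.

Let $\Pi$ be the $N\times N$ cyclic shift. The matrix with entries $(2/N)\cos(2\pi(i-j)/N)$ is the orthogonal projection onto a plane $\mathcal{V}$, on which $\Pi$ acts as the rotation by $2\pi/N$. Multiply this matrix by $\lambda_c$, and round the result to a rational symmetric circulant matrix $B$, with error at most $\delta/N$ in each entry. The error has norm at most $\delta$. Being symmetric and circulant, $B$ acts on $\mathcal{V}$ as an exact scalar $\lambda$, with $|\lambda-\lambda_c|\leq\delta$. On $\mathcal{V}^\perp$ it has norm at most $\delta$. We take $\delta\leq1/2$ of order $1/N$, small enough that $2|\log(\lambda/\lambda_c)|\leq\eta$. Define
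$$
A=\diag(B\Pi^z)_{z\in Z},\qquad C=[\mathbf{e}',\dots,\mathbf{e}'],
$$
where $\mathbf{e}$ is the first standard basis vector of $\mathbb{R}^N$.

This plant is rational, has one output and has order $n=N|Z|$. The matrix $A$ is normal. The projection of $\mathbf{e}$ onto $\mathcal{V}$ has norm $\sqrt{2/N}$. In a suitable orthonormal basis, therefore,
$$
A=\diag(\lambda U_Z,A_s),\qquad C=\big[\sqrt{2/N}\,C_Z~\ C_s\big],\qquad\|A_s\|\leq1/2.
$$
So the plant is detectable, and its unstable eigenvalues are the distinct numbers $\lambda\omega_N^{\pm z}$. By Proposition~\ref{prop:crit}, its stability is governed by the number $\varrho$ of $(C_Z,\lambda U_Z)$.

\smallskip
\noindent(i). Given $(H,a)$ from Lemma~\ref{lem:source}(i), apply Proposition~\ref{prop:encode}(a) with $u=(a-1/2)/\ell$ and $\theta=1/(8\ell)$. The plant above is constructed in polynomial time. It is mean-square stable exactly when $\alpha(H)<a/\ell$.

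\smallskip
\noindent(ii). Take $H$ from Lemma~\ref{lem:source}(ii), with $\alpha(H)\geq3/4$ or $\alpha(H)\leq1/4$. Apply Proposition~\ref{prop:encode}(b) with $p=q=u=1/2$ and $\theta=1/16$. Let $\delta^*=\min_{x\neq0}|S(x)|/N\in(0,1]$ for the plant $(C_Z,\lambda U_Z)$.

For i.i.d.\ losses of probability $p$, every $r_g$ equals $p$, so $\varrho^{1/N}=\lambda^2p^{\delta^*}$. Proposition~\ref{prop:crit} gives $\lambda^2p_c^{\delta^*}=1$. At $p=1/2$ we thus have
$$
\frac1N\log\varrho=-\delta^*\log(2p_c).
$$
It follows that $p_c\leq e^{-2\eta}/2$ if $\alpha(H)\geq3/4$, and $p_c\geq e^{2\eta}/2$ if $\alpha(H)\leq1/4$. Since $1/\eta=O(\log^7L)$ and $n\geq L$, an estimate of $p_c$ within $(\log n)^{-8}$ separates the two cases once $L$ exceeds a constant. The reduction takes time $L^{O(\log\log L)}$.

\section*{Appendix F. Proof of Theorem~\ref{thm:perf}}

Given $(H,a)$, apply Proposition~\ref{prop:encode}(a) as in part (i) above, and choose an admissible rational $\lambda$. Let $A_0=\lambda U_Z$ and $C=C_Z$, of order $n=2|Z|\leq N$. Then $\varrho\leq e^{-2b}$ if $\alpha(H)<a/\ell$, and $\varrho\geq e^{2b}$ otherwise. We show that the two cases give very different values of $J$ throughout a ball around $A_0$. All polynomials in $N$ below depend only on $p$, $q$ and $c$.

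If $\|A-A_0\|\leq\delta\leq1$, then
\begin{equation}\label{eq:pert}
\|A^t-A_0^t\|\leq t\,\delta\,(\lambda+1)^t,
\end{equation}
and $\lambda$ is bounded by the constant $(1-q)^{-1/2}$.

\smallskip
{\it The case $\varrho\leq e^{-2b}$.} With $M=O(N)$ and $T=MN$, the right side of~\eqref{eq:contr} is at most $1/16$. We bound the gains~\eqref{eq:gain} of the plant $(C,A_0)$.

Suppose that $O(\chi)$ has rank $n$. Since $\lambda>1$, its least singular value is at least that of some invertible matrix made of $n$ rows $CU_Z^t$. In a unitary eigenbasis of $U_Z$ this matrix is $2^{-1/2}W$, where $W$ has entries $\omega_N^{zt}$. The determinant of $W$ is a nonzero algebraic integer of degree at most $N$. By Hadamard's inequality, all its conjugates have modulus at most $n^{n/2}$. Hence $|\det W|\geq n^{-nN/2}$. As $\|W\|\leq n$, we obtain $\|W^{-1}\|\leq n^{nN/2+n}$. Thus $\log(2+\|K(\chi)\|)$ is bounded by a polynomial in $N$.

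Use the same gains for the plant $(C,A)$. By~\eqref{eq:pert}, each $\Phi(\chi)$ changes by at most $1/4$, provided that $\log(1/\delta)$ exceeds a suitable polynomial in $N$. Lemma~\ref{lem:upper} then gives
$$
J\leq2^{\mathfrak{p}(N)}
$$
for a polynomial $\mathfrak{p}$ that does not depend on $\delta$.

\smallskip
{\it The case $\varrho\geq e^{2b}$.} Choose $M'$, polynomial in $N$, such that
$$
\frac{c_0\,e^{2bM'}}{4(2+\|C\|^2)}>2^{\mathfrak{p}(N)+2N^c}.
$$
Put $T'=M'N$, and take $x$ and $\mathcal{A}_{M'}$ as in Appendix B for the plant $(C,A_0)$. Let $\log(1/\delta)$ exceed a second suitable polynomial in $N$. By~\eqref{eq:pert}, we then have $\|A^{T'}x\|\geq\lambda^{T'}/2$, and on $\mathcal{A}_{M'}$ we have $\sum_{t=1}^{T'-1}\gamma_{t+1}\|CA^tx\|^2\leq1$. Lemma~\ref{lem:lower} and~\eqref{eq:event} give
$$
J>2^{\mathfrak{p}(N)+2n^c}.
$$

\smallskip
{\it A cycle-free rational plant.} Choose $\delta$, with polynomially many bits, that meets both requirements. Replace the block of $A_0$ that belongs to $z\in Z$ by
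$$
\lambda_z\begin{bmatrix}\xi_z&-\zeta_z\\ \zeta_z&\xi_z\end{bmatrix}.
$$
Here the $\lambda_z\in(1,\lambda]$ are distinct rationals, and $(\xi_z,\zeta_z)$ is a rational point of the unit circle with $\xi_z\zeta_z\neq0$. Using the rational parametrization of the circle, we can choose them in polynomial time so that the resulting matrix $A$ satisfies $\|A-A_0\|\leq\delta$.

Eigenvalues of different blocks have different moduli. Within a block, the ratio of the two eigenvalues is $(\xi_z+\mathbf{i}\zeta_z)^2$. This is not a root of unity, because the only roots of unity in $\mathbb{Q}(\mathbf{i})$ are $\pm1$ and $\pm\mathbf{i}$. No eigenvector lies in the kernel of $C$. So $(C,A)$ is cycle-free, and it satisfies~\eqref{eq:simple} because $\lambda^2(1-q)<1$. An estimate of its value $J$ within a factor $2^{n^c}$ separates the two cases, and hence decides whether $\alpha(H)\geq a/\ell$.

\end{document}
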